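# Importance Sampling for Nonlinear Inverse Problems: Intrinsic Dimension and Sharp Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear Gaussian inverse problems, Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart proved that importance sampling from the prior is well defined exactly when an intrinsic dimension is finite. We extend their theorem to polynomial forward maps of any degree $k$, and we determine the number of samples needed. Let $A(u)$ be the prior-preconditioned Gauss–Newton operator. The logarithm of the necessary and sufficient sample size equals $\frac12\mathbb E\log\det(I+A(u))$, up to an additive error of order $k^2\log(2k)(1+\mathsf{efd})$, where $\mathsf{efd}$ is the mean effective dimension. The constants do not depend on the state dimension, the data dimension or the noise level, and no convexity or identifiability is assumed. For $k\ge2$ the dependence of the error on $\mathsf{efd}$ is optimal. The result covers problems in which the weights have infinite variance for almost all data.

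## 1. Introduction

### 1.1 Our Purpose

We ask how many prior samples are needed to approximate the posterior of a nonlinear inverse problem. After whitening a Gaussian prior and Gaussian noise, the problem reads

$$y=G(u)+\eta,\qquad u\sim\pi=N(0,I),\quad \eta\sim N(0,I),\tag{1.1}$$

with $u$ and $\eta$ independent and possibly infinite dimensional.

Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1] treat linear maps $G(u)=Su$. From $A=S^*S$ they form two intrinsic dimensions, $\tau=\operatorname{Tr}A$ and $\mathsf{efd}=\operatorname{Tr}((I+A)^{-1}A)$. Their main theorem [1, Theorem 3.8] says that these are finite exactly when the posterior has a density with respect to the prior. The second moment $\rho$ of that density is then finite, and $N$ samples give mean square error at most $4\rho/N$. They leave nonlinear maps open and suggest linearization as a possible approach.

For nonlinear $G$, linearization gives a random operator $A(u)=DG(u)^*DG(u)$. This is a local object, while the posterior may have many modes or lie along a curved set. We show that for polynomial $G$ it nevertheless determines the cost:

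$$\log N=\tfrac12\,\mathbb E\log\det\big(I+A(u)\big)+O\big(k^2\log(2k)\,(1+\mathsf{efd})\big).$$

Polynomial maps include phase retrieval, blind deconvolution, matrix factorization, polynomial chaos surrogates and explicit time discretizations of the Lorenz equations.

### 1.2 Organization of the Paper and Main Contributions

Section 2 reduces the error of importance sampling to the size of the weights. Section 3 concerns inverse problems and Section 4 filtering. Proofs are collected in the Supplementary Material. The new results are as follows.

- Theorem 3.2 extends the equivalence in [1] to polynomial maps. It adds that the posterior is singular with respect to the prior whenever the intrinsic dimension is infinite.
- Theorem 3.3 is the main estimate. It shows that the log-weight of the true parameter is $\frac12\log\det(I+A(u))$, with an $L^1$ error controlled by the effective dimension. Theorem 3.4 converts this into upper and lower bounds on the sample size with the same leading term.
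- Corollary 4.1 quantifies the gain of the optimal proposal over the standard one for polynomial dynamics.

### 1.3 Literature Review

The link between weight collapse and an effective dimension goes back to [3, 4]. Sanz-Alonso and Wang [17] sharpen the linear Gaussian analysis of [1] through explicit formulae for $\rho$. González, Elvira and Míguez [11] treat general models with random data and characterize the Monte Carlo rate by moments of $\rho$. Chatterjee and Diaconis [6] show that the required sample size is governed by the distribution of the log-weight under the target. Our task is to locate that distribution.

The mean log-weight is the expected information gain. Log-determinant asymptotics for it are classical in fixed dimension, for identifiable models with many observations [8]. Linearization at prior samples is used as a numerical approximation in experimental design [18]. Logarithmic Sobolev inequalities give non-asymptotic bounds in terms of averaged Fisher information and covariances [2, 9]. Example 3.6 shows that averaging $A(u)$ before taking the determinant can lose a factor as large as the state dimension. We know of no earlier two-sided estimate of the nonlinear log-weight whose error depends only on the degree and the effective dimension. Sources of the proof techniques are given in subsection 3.6.

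### 1.4 Notation

We write $\nu(f)=\int f\,d\nu$, and $|\cdot|$ is the Euclidean or $\ell^2$ norm. The letter $C$ denotes a universal constant. For a real or complex matrix $M$ we put $\ell(M)=\log\det(I+M^*M)$.

## 2. Importance Sampling

### 2.1 General Setting

Let the target $\mu$ have a positive density $w$ with respect to the proposal $\pi$. Given independent draws $u^1,\dots,u^N$ from $\pi$, the particle approximation and its error are

$$\mu^N=\frac{\sum_n w(u^n)\delta_{u^n}}{\sum_n w(u^n)},\qquad \mathsf{err}_N=\sup_{|f|\le1}\mathbb E\,|\mu^N(f)-\mu(f)|.$$

The worst-case mean square error used in [1] lies between $\mathsf{err}_N^2$ and $2\,\mathsf{err}_N$.

### 2.2 Non-asymptotic Bounds on the Particle Approximation Error

**Lemma 2.1.** For all $N\ge1$ and $M>0$,

$$\mu(w>2N)\le \mathsf{err}_N\le2\sqrt{M/N}+4\mu(w>M).$$

### 2.3 Discussion and Connection to Literature

Lemma 2.1 is a form of the truncation argument of [6], and we claim no novelty for it. It does not require $\rho=\pi(w^2)$ to be finite. This matters for nonlinear problems, as Example 3.7 shows.

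## 3. Importance Sampling and Inverse Problems

### 3.1 General Setting

In (1.1), $u=(u_i)$ and $\eta=(\eta_j)$ are finite or infinite sequences of independent standard normal variables. Let $\mathcal P_k$ be the closure in $L^2(\pi)$ of the polynomials of degree at most $k$ in finitely many coordinates. The Hermite expansion gives

$$\operatorname{Var}f\le\mathbb E|\nabla f|^2\le k\operatorname{Var}f\tag{3.1}$$

for such polynomials. Hence the gradient and (3.1) extend to $\mathcal P_k$.

**Assumption 3.1.** For some integer $k\ge1$, every component $G_j$ belongs to $\mathcal P_k$ and has $\pi(G_j)=0$.

This assumption holds throughout the section. The centring only translates the data. We write $\nu$ for the law of $(u,y)$, $\nu_y$ for the law of $y$, and $\mu^y$ for the posterior. The proposal is $\pi$.

A problem with forward map $\mathcal G$, prior $N(0,\Sigma)$ and noise $N(0,\Gamma)$ takes the form (1.1) with $G(u)=\Gamma^{-1/2}\mathcal G(\Sigma^{1/2}u)$. The setting of [1] is the case $k=1$.

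### 3.2 Intrinsic Dimension

Let $A(u)=\sum_j\nabla G_j(u)\otimes\nabla G_j(u)$. When the partial sums are bounded in operator norm, define

$$\tau(u)=\operatorname{Tr}A(u),\qquad \mathsf{efd}(u)=\operatorname{Tr}\big((I+A(u))^{-1}A(u)\big),\qquad \mathsf{ld}_s(u)=\operatorname{Tr}\log\big(I+sA(u)\big)$$

for $s>0$. Otherwise set all three equal to $\infty$. For each $u$ they are finite or infinite together. Put $\mathsf{ld}=\mathsf{ld}_1$, and denote the prior means by

$$\tau=\mathbb E\,\tau(u),\qquad \mathsf{efd}=\mathbb E\,\mathsf{efd}(u),\qquad L_s=\mathbb E\,\mathsf{ld}_s(u),\qquad L=L_1.$$

Then $\mathsf{efd}\le L\le\tau$. For $k=1$, $\tau$ and $\mathsf{efd}$ are the intrinsic dimensions of [1].

### 3.3 Absolute Continuity

**Theorem 3.2.** The following are equivalent:

1. $\mathsf{efd}<\infty$;
2. $\tau<\infty$;
3. $G(u)\in\ell^2$ for $\pi$-almost all $u$;
4. $\mu^y\ll\pi$ for $\nu_y$-almost all $y$.

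When they hold, the density is $w(u;y)=g(u;y)/\pi(g(\cdot\,;y))$, where

$$g(u;y)=\exp\big(\langle y,G(u)\rangle-\tfrac12|G(u)|^2\big),\qquad 0<\pi(g(\cdot\,;y))<\infty.$$

When they fail, $\mathsf{efd}(u)=\infty$ almost surely, and $\mu^y\perp\pi$ for $\nu_y$-almost all $y$.

### 3.4 Computational Cost

Suppose now that these conditions hold, and set

$$\Delta=4+160\,k^2\log(34k)\,\mathsf{efd}.$$

**Theorem 3.3.** Let $(u,y)\sim\nu$. Then

$$\mathbb E\,\big|\log w(u;y)-\tfrac12\mathsf{ld}(u)\big|\le\Delta,\qquad \mathbb E\,\big|\log w(u;y)-\tfrac12L\big|\le\Delta.\tag{3.2}$$

Moreover, with $s_0=1/(35k^2)$, for all $t>0$,

$$\mathbb P\big(\log w(u;y)\le\tfrac12\mathsf{ld}_{s_0}(u)-t\big)\le e^{-t/2}.\tag{3.3}$$

Under $\nu$, the variable $u$ can be read either as the truth or as a posterior draw. Lemma 2.1 therefore turns these estimates into bounds on the cost. Let $\mathsf{err}_N(y)$ be the error for the target $\mu^y$, and let

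$$N_\delta=\min\{N:\ \mathbb E\,\mathsf{err}_N(y)\le\delta\},\qquad 0<\delta\le\tfrac12.$$

**Theorem 3.4.** For every $t>0$,

$$\begin{aligned}
\log N\ge\tfrac12L+t\quad&\Longrightarrow\quad\mathbb E\,\mathsf{err}_N(y)\le9\Delta/t,\\
\log(2N)\le\tfrac12L-t\quad&\Longrightarrow\quad\mathbb E\,\mathsf{err}_N(y)\ge1-\Delta/t.
\end{aligned}$$

Consequently

$$\tfrac12L-3\Delta\ \le\ \log N_\delta\ \le\ \tfrac12L+10\Delta/\delta.\tag{3.4}$$

In addition, $\log N_\delta\ge c_kL-4$, where $c_k>0$ depends only on $k$.

Fix $k$ and $\delta$, and consider any sequence of problems with $L\to\infty$. Since $\mathsf{efd}\le L$, we always have $\log N_\delta\asymp L$. If $\mathsf{efd}=o(L)$, then $\log N_\delta\sim L/2$, and the method passes from failure to success at this threshold.

### 3.5 Large Nominal Dimension and Singular Parameter Limits

Noise of variance $\gamma$ corresponds to replacing $A(u)$ by $A(u)/\gamma$. Let $\lambda_j(u)$ be the eigenvalues of $A(u)$. Comparing sums with integrals in Theorem 3.4 gives the following, with $k$ and $\delta$ fixed.

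- If $A(u)$ has rank at most $r$, then $N_\delta=\exp(\frac12L_{1/\gamma}+O(1+r))$, uniformly in $\gamma$ and in both nominal dimensions.
- If $a(u)e^{-j}\le\lambda_j(u)\le b(u)e^{-j}$ with $\log a,\log b\in L^2(\pi)$, then $\log N_\delta=\frac14\log^2(1/\gamma)+O(\log(1/\gamma))$ as $\gamma\to0$.
- If $a(u)j^{-\beta}\le\lambda_j(u)\le b(u)j^{-\beta}$ with $\beta>1$, $a>0$ and $b\in L^1(\pi)$, then $\log N_\delta\asymp\gamma^{-1/\beta}$ as $\gamma\to0$.

The next four examples explain the form of the theorems.

**Example 3.5 (The error must be linear in $\mathsf{efd}$).** Let $G_j(u)=h(u_j^2-1)$ for $j\le d$. The log-weight is a sum of $d$ independent, identically distributed terms. Their mean is a mutual information, so it is at most $\frac12\log(1+2h^2)\le h^2$. Lemma 2.1 and the law of large numbers give $\log N_\delta\le h^2d+o(d)$. On the other hand $L=(4h^2+O(h^4))d$ and $\mathsf{efd}\le4h^2d$. For small fixed $h$ and large $d$, therefore, $\frac12L-\log N_\delta\ge\mathsf{efd}/5$.

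**Example 3.6 (Where to linearize).** Let $u\in\mathbb R^n$ and $G(u)=h(|u|^2-n)$. Then $\mathsf{efd}\le1$ and $L=\mathbb E\log(1+4h^2|u|^2)$. So $N_\delta\asymp h\sqrt n$, uniformly in $h\ge1$ and $n$. The posterior mean is $0$ and $A(0)=0$, so linearizing there predicts a bounded cost. Averaging the operator instead gives $\frac12\log\det(I+\mathbb EA)=\frac n2\log(1+4h^2)$. As $h\to\infty$, this exceeds $\log N_\delta$ by the factor $n$.

**Example 3.7 (Finite cost with $\rho=\infty$).** Let $G_j(u)=j^{-3/4}u_0^2u_j$ for $j\ge1$. Here $k=3$ and $\tau<\infty$. Integrating out $u_1,u_2,\dots$ gives $\pi(g^2)=\mathbb E\,e^{\Phi(2u_0^4)}$, where

$$\Phi(s)=\sum_j\Big(\frac{s\,y_j^2}{s+j^{3/2}}-\frac12\log(1+sj^{-3/2})\Big).$$

The law $\nu_y$ is equivalent to the law of the noise, so $d^{-1}\sum_{j\le d}y_j^2\to1$ almost surely. Put $b=\int_0^\infty(1+x^{3/2})^{-1}dx$. Integration by parts gives $\int_0^\infty\log(1+x^{-3/2})\,dx=3b/2$, and summation by parts then yields $\Phi(s)\sim\frac b4s^{2/3}$ as $s\to\infty$. Thus $\Phi(2u_0^4)$ grows like $|u_0|^{8/3}$, and $\rho=\infty$ for almost all $y$. The bound $4\rho/N$ says nothing here, while Theorem 3.4 applies.

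**Example 3.8 (Smoothness alone is not enough).** Let $\chi$ be smooth and odd, equal to the sign function outside $[-1,1]$, with $|\chi'|\le2$. Let $G_j(u)=d\,\chi(d^2u_j)$ for $j\le d$. Then $L\le d^{-1}\log(1+4d^6)\to0$. Yet the data reveal all $d$ signs with probability tending to one, and a prior draw matches them with probability $2^{-d}$. Hence $N_\delta\ge2^{d-1}$ for large $d$.

### 3.6 Discussion and Connection to Literature

For $k=1$, Theorem 3.2 contains the main theorem of [1]. In that case the log-weight is an explicit quadratic form, and (3.2) can be checked directly. Also $\mathbb E\rho=e^L$ in that case [17], so averaging the bound $4\rho/N$ over the data asks for the square of the leading term $e^{L/2}$.

For $k\ge2$ no such formula is available. The lower bound (3.3) restricts $G$ to random spheres and counts preimages by Bézout's theorem. This device is due to Kane [14]. We sum over the dimension of the sphere to obtain a dimension-free inequality. The passage from small balls to information uses square roots of likelihoods, as in Haussler and Opper [12].

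For the upper bound we extend $G$ to complex arguments. Brownian motion on the complex graph of $G$ moves the unknown while changing the predicted data only a little. Klartag [15] used complex martingales confined to analytic sets in a related way. The heat kernel bound we need is that of Cheng, Li and Yau [7], which we derive by the computation behind Huisken's monotonicity formula [13]. The comparison with a Gaussian follows an argument of Maurey; see [10].

The complex graph has twice the real dimension, so this step alone costs a full log-determinant. We recover the factor $\frac12$ from the fact that the imaginary part of $G$ is rarely small. Hypercontractivity then passes from local perturbations to the whole prior. It is applied so that its loss multiplies only a difference of two log-determinants, which is of the order of $\mathsf{efd}$.

## 4. Importance Sampling and Filtering

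### 4.1 General Setting

Consider one filtering step in finite dimensions,

$$v_1=f(v_0)+\xi,\qquad y_1=Hv_1+\zeta,$$

with independent $v_0\sim N(m,P)$, $\xi\sim N(0,Q)$ and $\zeta\sim N(0,R)$. We assume that $R>0$ and that $f$ is a polynomial of degree at most $k$.

The standard proposal draws $v_1$ from the dynamics. Its weights are those of the inverse problem with unknown $(v_0,\xi)$, forward map $H(f(v_0)+\xi)$ and noise covariance $R$. The optimal proposal draws $v_1$ given $(v_0,y_1)$. Its weights are those of the inverse problem with unknown $v_0$, forward map $Hf(v_0)$ and noise covariance $R+HQH^*$. We label the two cases $st$ and $op$.

### 4.2 Intrinsic Dimension and Computational Cost

**Corollary 4.1.** We have $\mathsf{efd}_{op}\le\mathsf{efd}_{st}$ and

$$\Big|\log\frac{N_\delta^{st}}{N_\delta^{op}}-\frac12\log\det\big(I+R^{-1}HQH^*\big)\Big|\le\frac{12\,\Delta_{st}}{\delta}.$$

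### 4.3 Discussion and Connection to Literature

The reduction to two inverse problems is taken from [1], where $\tau_{op}\le\tau_{st}$ is proved for linear dynamics. The corresponding second moments are compared in [17]. Corollary 4.1 compares the sample sizes themselves and allows nonlinear dynamics. Its leading term does not involve $f$.

## 5. Conclusions

For polynomial forward maps, the Gauss–Newton operator at a prior draw decides whether importance sampling is defined and how much it costs. Half its mean log-determinant locates the logarithm of the sample size, and its effective dimension bounds the error in that location.

Some questions remain open. We do not know the best dependence of $\Delta$ on $k$. When $\mathsf{efd}$ is comparable with $L$ we obtain only the order of $\log N_\delta$, and Example 3.5 shows that the constant $\frac12$ can then fail. Our proofs also rely on the prior and the noise being Gaussian.

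## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32 (2017). Numbering follows arXiv:1511.06196.

[2] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

[3] T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034.

[4] P. Bickel, B. Li and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.

[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018).

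[7] S.-Y. Cheng, P. Li and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *Amer. J. Math.* 106 (1984).

[8] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36 (1990).

[9] M. Doumbouya, A. Vidard and O. Zahm. Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282.

[10] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116 (2014).

[11] F. González, V. Elvira and J. Míguez. Importance sampling for Bayesian inference: polynomial dimension-dependent error bounds. arXiv:2604.02094.

[12] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25 (1997).

[13] G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. *J. Differential Geom.* 31 (1990).

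[14] D. M. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.

[15] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.

[16] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12 (1973).

[17] D. Sanz-Alonso and Z. Wang. Bayesian update with importance sampling: required sample size. arXiv:2009.10831.

[18] K. Wu, P. Chen and O. Ghattas. A fast and scalable computational framework for large-scale and high-dimensional Bayesian optimal experimental design. arXiv:2010.15196.

## 6. Supplementary Material

### 6.1 Background

We use two published inequalities.

*Hypercontractivity* [16]. Let $(b_1,b_2)$ be a pair of Gaussian vectors whose coordinate pairs are independent and have correlation $r\in[0,1)$. With $\alpha=1/(1+r)$, for all $f,h\ge0$,

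$$\mathbb E[f(b_1)^\alpha h(b_2)^\alpha]\le(\mathbb Ef(b_1))^\alpha(\mathbb Eh(b_2))^\alpha.\tag{6.1}$$

*The Carbery–Wright inequality* [5, Theorem 8]. Let $p$ be a polynomial of degree at most $D$ in a Gaussian vector. For $q\ge1$ and $t>0$,

$$(\mathbb E|p|^{q/D})^{1/q}\;\mathbb P(|p|\le t)\le Cq\,t^{1/D}.\tag{6.2}$$

We also use two elementary facts. First, by the Cauchy–Binet formula, $e^{\ell(M)}$ is the sum of the squared moduli of all minors of $M$, the empty minor being $1$. Hence $\ell(M(z))$ is smooth, nonnegative and plurisubharmonic whenever $M(z)$ is holomorphic.

Second, $\mathsf{ld}_s$ is concave in $s$, and $s\,\partial_s\mathsf{ld}_s(u)$ increases with $s$ and equals $\mathsf{efd}(u)$ at $s=1$. Hence

$$\mathsf{ld}_s\ge s\,\mathsf{ld},\qquad \mathsf{ld}_{s'}(u)-\mathsf{ld}_s(u)\le\log(s'/s)\,\mathsf{efd}(u)\qquad(0<s\le s'\le1),\tag{6.3}$$

$$\mathsf{ld}_s\le s\,\mathsf{ld},\qquad \mathsf{ld}_s(u)-\mathsf{ld}(u)\le(s-1)\,\mathsf{efd}(u)\qquad(s\ge1).\tag{6.4}$$

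### 6.2 Proofs for Section 2

*Proof of Lemma 2.1.* Let $B=\{w>2N\}$. Then $\mathbb E\mu^N(B)\le N\pi(B)\le\mu(B)/2$. The test function $2\cdot\mathbf 1_B-1$ gives the lower bound.

For the upper bound, let $\pi^N$ be the empirical measure of the sample. Then

$$\mu^N(f)-\mu(f)=(1-\pi^N(w))\,\mu^N(f)+\pi^N(wf)-\pi(wf).$$

For $|h|\le1$, split $wh$ according to whether $w\le M$. Since $\pi(w^2\mathbf 1_{w\le M})\le M$,

$$\mathbb E|\pi^N(wh)-\pi(wh)|\le\sqrt{M/N}+2\mu(w>M).$$

Apply this with $h=1$ and with $h=f$. ∎

### 6.3 Inequalities for Polynomial Maps

In this subsection all dimensions are finite, and $\pi$ denotes the number.

**Lemma 6.1.** Let $H:\mathbb R^n\to\mathbb R^d$ be a polynomial of degree at most $k$. Let $\xi$ be Gaussian, with any mean and with covariance at least $\sigma^2I$. For every $x\in\mathbb R^d$,

$$\mathbb E\Big[e^{-|H(\xi)-x|^2/8}\det\Big(I+\frac{\sigma^2}{35k^2}DH(\xi)DH(\xi)^*\Big)^{1/2}\Big]\le1.$$

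*Proof.* By an affine change of variables and monotonicity of the determinant, we may take $\xi$ standard, $\sigma=1$ and $x=0$. Write $H=H(\xi)$ and $M=DH(\xi)$. Let $e_m$ be the $m$th elementary symmetric function of the eigenvalues of $M^*M$. Fix $1\le m\le\min(n,d)$ and put $R^2=8m$.

*Step 1: random spheres.* Let $P$ and $V$ be independent standard Gaussian matrices of sizes $m\times d$ and $n\times(m+1)$. Define $F:S^m\to\mathbb R^m$ by $F(a)=PH(Va)$. By Bézout's theorem, each system $F(a)=b$, $|a|^2=1$ has at most $2k^m$ nondegenerate solutions. The area formula gives

$$\int_{S^m}e^{-|F|^2/(2R^2)}\,|\det DF|\le2k^m(2\pi R^2)^{m/2}.$$

For fixed $a$, the images under $V$ of $a$ and of an orthonormal tangent frame at $a$ are independent standard Gaussian vectors. Let $W$ be a standard Gaussian $n\times m$ matrix, with $\xi,P,W$ independent. Taking expectations above gives

$$\mathbb E\big[e^{-|PH|^2/(2R^2)}|\det(PMW)|\big]\le\frac{2k^m(2\pi R^2)^{m/2}}{|S^m|}=(kR)^m\omega_m,$$

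where $\omega_m=2^{m/2}\Gamma(\frac{m+1}2)/\sqrt\pi$. This number equals $\prod_{j\le m}\mathbb E\chi_j$, which is the mean absolute determinant of a standard Gaussian $m\times m$ matrix.

*Step 2: integrating out $P$.* Put $\beta=1+|H|^2/R^2$. The exponential factor has $P$-mean $\beta^{-m/2}$. After tilting by this factor, the rows of $P$ are independent centred Gaussians with covariance $(I+HH^*/R^2)^{-1}\ge\beta^{-1}I$. So the expectation over $P$ is at least $\beta^{-m}\omega_m\det(W^*M^*MW)^{1/2}$. Since $\beta^{-m}\ge e^{-|H|^2/8}$,

$$\mathbb E\big[e^{-|H|^2/8}\det(W^*M^*MW)^{1/2}\big]\le(8mk^2)^{m/2}.$$

*Step 3: integrating out $W$.* A centred Gaussian vector $Z$ satisfies $\mathbb E|Z|\ge\sqrt{2/\pi}\,(\mathbb E|Z|^2)^{1/2}$. Indeed, write $Z=(\sigma_ig_i)$ in principal axes and use $|Z|\ge\sum\sigma_i^2|g_i|/(\sum\sigma_i^2)^{1/2}$.

Now $\det(W^*M^*MW)^{1/2}=|MW_1\wedge\dots\wedge MW_m|$ is the norm of a multilinear function of the columns of $W$. Its second moment is $m!\,e_m$, by Cauchy–Binet. Apply the preceding inequality to one column at a time, each application producing a Hilbert–Schmidt norm. This gives

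$$\mathbb E_W\det(W^*M^*MW)^{1/2}\ge(2/\pi)^{m/2}(m!\,e_m)^{1/2}.$$

Since $m^m\le e^mm!$, we obtain $\mathbb E[e^{-|H|^2/8}e_m^{1/2}]\le(4\pi ek^2)^{m/2}$.

*Step 4: summing over $m$.* We have $\det(I+sMM^*)^{1/2}\le\sum_{m\ge0}s^{m/2}e_m^{1/2}$. The expectation in the lemma is therefore at most $C_0=\sum_{m\ge0}(4\pi e/35)^{m/2}$, which is finite because $4\pi e<35$.

Apply this bound to the map $(H(\xi^1),\dots,H(\xi^r))$, built from $r$ independent copies. It still has degree at most $k$, and the expectation is raised to the power $r$. So the original expectation is at most $C_0^{1/r}$. Let $r\to\infty$. ∎

Next, let $z$ be a standard complex Gaussian vector, with density $\pi^{-n}e^{-|z|^2}$ on $\mathbb C^n$. Let $B$ be a complex Brownian motion with $B_1$ distributed as $z$.

**Lemma 6.2.** Let $F:\mathbb C^n\to\mathbb C^d$ be a holomorphic polynomial map, and let

$$da_t=T_t^{1/2}dB_t,\qquad T_t=(I+DF(a_t)^*DF(a_t))^{-1},\qquad a_0=0.$$

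(i) The law of $a_1$ has a density with respect to that of $z$, bounded by $\exp(\ell(DF)-|F-F(0)|^2)$.

(ii) If $\psi\ge0$ is smooth, plurisubharmonic and of polynomial growth, then $\psi(0)\le\mathbb E\psi(a_1)\le\mathbb E\psi(z)$.

*Proof.* The coefficients are smooth and bounded. So the solution exists for all time, and $\sup_{t\le1}|a_t|$ has all moments.

(i) Put $Z(a)=(a,F(a))$. Since $Z$ is holomorphic, Itô's formula has no second-order term. Thus $dZ(a_t)=U_t\,dB_t$, where $U_t=DZ(a_t)T_t^{1/2}$ satisfies $U_t^*U_t=I$.

Fix $b\in\mathbb C^n$ and $\epsilon>0$. Put $\xi_t=Z(a_t)-Z(b)$, $s=1+\epsilon-t$ and $Y_t=s^{-n}e^{-|\xi_t|^2/s}$. The generator of $B$ is $\sum_j\partial_j\bar\partial_j$, so the drift of $Y_t$ is

$$Y_t\Big(\frac ns-\frac{|\xi_t|^2}{s^2}-\frac ns+\frac{|U_t^*\xi_t|^2}{s^2}\Big)\le0.$$

As $Y$ is bounded on $[0,1]$, it follows that $\mathbb EY_1\le Y_0$. Multiply by $\pi^{-n}f(b)$, with $f\ge0$ continuous and compactly supported, and integrate over $b$. Taking $z$ independent of $a_1$, we get

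$$\mathbb E\Big[f(a_1+\sqrt\epsilon z)\,e^{-|F(a_1+\sqrt\epsilon z)-F(a_1)|^2/\epsilon}\Big]\le\mathbb E\Big[f(\sqrt{1+\epsilon}\,z)\,e^{-|F(\sqrt{1+\epsilon}\,z)-F(0)|^2/(1+\epsilon)}\Big].$$

Let $\epsilon\to0$, using bounded convergence and $\mathbb Ee^{-|Mz|^2}=e^{-\ell(M)}$. The result is

$$\mathbb E\big[f(a_1)e^{-\ell(DF(a_1))}\big]\le\mathbb E\big[f(z)e^{-|F(z)-F(0)|^2}\big],$$

which proves (i).

(ii) By Itô's formula, $\psi(a_t)$ is a local submartingale. Its supremum over $[0,1]$ is integrable, which gives the first inequality.

For the second, let $B'$ be an independent copy of $B$ and put $a'=\int_0^1(I-T_t)^{1/2}dB'_t$. By Lévy's characterization, $a_1+a'$ is distributed as $z$. Given $B$, the law of $a'$ is invariant under multiplication by $e^{i\beta}$ for real $\beta$. The sub-mean inequality therefore gives $\mathbb E[\psi(a_1+a')\mid B]\ge\psi(a_1)$. ∎

In the next two lemmas $G:\mathbb R^n\to\mathbb R^d$ is a polynomial of degree at most $k$, extended to $\mathbb C^n$. For $c\in\mathbb C^n$ we put $\mathsf{ld}_s(c)=\ell(\sqrt s\,DG(c))$.

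**Lemma 6.3.** Let $u,v,v'$ be independent standard Gaussian vectors in $\mathbb R^n$.

(i) For $s,h>0$, we have $\mathbb E\,\mathsf{ld}_s(u+h(v+iv'))\le L_{s\exp(2kh)}$.

(ii) We have $\mathbb E|\mathsf{ld}(u)-L|\le104\,k\,\mathsf{efd}$.

*Proof.* Put $M(\omega)=DG(u\cos\omega+v\sin\omega)$ for $\omega\in\mathbb C$. Then $e^{ik\omega}M(\omega)$ is a polynomial in $e^{i\omega}$, and $M(\bar\omega)=\overline{M(\omega)}$. Let $P_\sigma$ be convolution on the circle with the Poisson kernel of radius $e^{-\sigma}$. Subharmonicity in the unit disc gives, for $\lambda>0$ and real $t,\sigma$,

$$\ell\big(\lambda e^{-k|\sigma|}M(t+i\sigma)\big)\le\big(P_{|\sigma|}\,\ell(\lambda M)\big)(t).\tag{6.5}$$

(i) Choose $\sigma$ with $\sinh\sigma=h$, so that $0<\sigma\le h$. For each real $t$,

$$u\cos(t+i\sigma)+v\sin(t+i\sigma)=\cosh\sigma\,(u\cos t+v\sin t)+i\sinh\sigma\,(v\cos t-u\sin t).$$

This vector has the law of $u+h(v+iv')$. Take expectations in (6.5) with $\lambda=\sqrt s\,e^{k\sigma}$.

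(ii) On the circle, with normalized measure, put $f=\ell(M)$, $f^+=\ell(eM)$ and $b=\|f^+-f\|_1$. By (6.4), $\mathbb Eb\le(e^2-1)\,\mathsf{efd}$.

Let $\beta$ be a uniform angle. The sub-mean inequality and (6.5) with $\lambda=e$ give

$$f(t)\le\mathbb E_\beta\,\ell\big(M(t+e^{i\beta}/k)\big)\le\mathbb E_\beta\big(P_{|\sin\beta|/k}f^+\big)\big(t+k^{-1}\cos\beta\big)=:(Kf^+)(t).$$

The operator $K$ is convolution with a probability measure. The function $f-Kf$ has mean zero and is at most $K(f^+-f)$. Hence $\|f-Kf\|_1\le2b$, and so $\|f-K^kf\|_1\le2kb$.

The operator $K^k$ is a mixture of translates of $P_\sigma$, where $\sigma\in[0,1]$ has mean $2/\pi$. The kernel of $P_\sigma$ is at least $\tanh(\sigma/2)\ge\sigma\tanh(1/2)$. So the kernel of $K^k$ is at least $1/4$, and $K^k$ contracts the $L^1$ norm of mean-zero functions by the factor $3/4$. If $\bar f$ is the mean of $f$, it follows that $\|f-\bar f\|_1\le8kb$.

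For each $t$, the variables $f(t)$ and $f(t+\pi/2)$ are independent copies of $\mathsf{ld}(u)$. Therefore

$$\mathbb E|\mathsf{ld}(u)-L|\le\mathbb E\|f-f(\cdot+\pi/2)\|_1\le16k(e^2-1)\,\mathsf{efd}\le104\,k\,\mathsf{efd}.\qquad∎$$

**Lemma 6.4.** For $0<\beta\le\frac12$, we have $\mathbb P(\mathsf{ld}(u)<\beta L)\le Ck\,\beta^{1/(2k)}$.

*Proof.* We may assume that $T=\beta L$ is positive. Let $e_j$ be the elementary symmetric functions of the eigenvalues of $A(u)$. Each $e_j$ is a nonnegative polynomial of degree at most $2kj$. Put

$$m=n!,\qquad p=\sum_{j=1}^n(j!\,e^{-T}e_j)^{m/j},\qquad\Lambda=p^{1/m}.$$

Since $e_j\le e^T\Lambda^j/j!$, we have $\mathsf{ld}\le T+\Lambda$. Hence $\mathbb E\Lambda\ge L/2$.

On the event $\mathsf{ld}\le T$, (6.4) gives $s^je_j\le e^{sT}$ for all $s\ge1$. Taking $s=\max(1,j/T)$ yields $j!\,e^{-T}e_j\le(eT)^j$. So on this event $\Lambda\le n^{1/m}eT\le2eT$. Now apply (6.2) to $p$ with $D=2km$, $q=2k$ and $t=(2eT)^m$. ∎

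### 6.4 Proofs for Section 3

#### 6.4.1 Theorem 3.3 in finite dimensions

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $p(y)=\mathbb E\varphi(y-G(u))$. Then $w(u;y)=\varphi(y-G(u))/p(y)$. We will use the identity

$$\int\varphi(y-x)^{1/2}\varphi(y-x')^{1/2}\,dy=e^{-|x-x'|^2/8}.\tag{6.6}$$

**Proposition 6.5.** Under $\nu$, the variable $D=\log w-\frac12\mathsf{ld}_{s_0}(u)$ satisfies $\mathbb Ee^{-D/2}\le1$.

*Proof.* Put $J_0=\exp(\frac12\mathsf{ld}_{s_0})$, and let $u'$ be an independent copy of $u$. By Cauchy–Schwarz and (6.6),

$$\big(\mathbb Ee^{-D/2}\big)^2=\Big(\int p(y)^{1/2}\,\mathbb E\big[J_0(u)^{1/2}\varphi(y-G(u))^{1/2}\big]dy\Big)^2\le\mathbb E\Big[\sqrt{J_0(u)J_0(u')}\;e^{-|G(u)-G(u')|^2/8}\Big].$$

By the arithmetic–geometric mean inequality and symmetry, the right side is at most $\mathbb E[J_0(u)e^{-|G(u)-G(u')|^2/8}]$. This is at most $1$ by Lemma 6.1, applied given $u'$. ∎

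**Proposition 6.6.** Let $\mathcal I=\mathbb E_\nu\log w$, $s_-=1/(1120k^4)$ and $s_+=1/k^2$. Then

$$\mathcal I\le\tfrac12L_{s_-}+72k^2\,(L_{s_+}-L_{s_-}).$$

*Proof.* *Step 1: a Gaussian chain.* Let $\theta=1/(4k)$. Under $\mathbb P$, take independent standard Gaussian vectors $u,v_1,v_2,v_3,v',\eta$, and set

$$b_1=u+\theta v_1,\qquad b_2=b_1+\theta v_2,\qquad c=b_2+\theta v_3+i\sqrt3\,\theta v'.$$

Then $u,b_1,b_2,c$ is a Markov chain. Given $u$, the vector $c$ has the law of $u+\sqrt6\,\theta z$.

The correlation $r$ of $b_1$ and $b_2$ satisfies $1-r^2=\theta^2/(1+2\theta^2)$. Put $\alpha=1/(1+r)$ and

$$\varepsilon=2\alpha-1=\frac{1-r^2}{(1+r)^2}\ge\frac1{72k^2}.$$

*Step 2: three small-ball bounds.* Put $J=\exp(\frac12\mathsf{ld}_{s_-})$ on $\mathbb C^n$. Consider the law of $u$ given $b_1$, the law of $c$ given $b_2$, and the law of $c$. As real Gaussians, all three have covariance at least $(\theta^2/2)I$. Also $s_-=(\theta^2/2)/(35k^2)$. Lemma 6.1 gives, for every $x\in\mathbb R^d$ and all values of $b_1,b_2$,

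$$\mathbb E\big[J(u)\,e^{-|G(u)-x|^2/8}\mid b_1\big]\le1,\tag{6.7}$$

$$\mathbb E\big[J(c)^2e^{-|G(c)-x|^2/8}\mid b_2\big]\le1,\tag{6.8}$$

$$\mathbb E\big[J(c)\,e^{-|\operatorname{Im}G(c)|^2/8}\big]\le1.\tag{6.9}$$

For (6.8), view $G$ as a map $\mathbb R^{2n}\to\mathbb R^{2d}$. Its real Jacobian has each singular value of $M=DG(c)$ twice.

For (6.9), the real Jacobian of $\operatorname{Im}G$ is $[\operatorname{Im}M,\ \operatorname{Re}M]$. Its product with its transpose is $\frac12(MM^*+\overline{MM^*})$. By concavity of $\log\det$, the determinant factor in Lemma 6.1 is at least $J(c)$.

*Step 3: hypercontractivity.* For fixed $y$, define

$$w=\frac{\varphi(y-G(u))}{p(y)},\qquad \tilde w=J(c)\,e^{-|\operatorname{Im}G(c)|^2/8}\,\frac{\varphi(y-\operatorname{Re}G(c))}{p(y)},$$

$$\kappa=J(u)\,\varphi(y-G(u))^{1/2},\qquad\tilde\kappa=J(c)^2e^{-|\operatorname{Im}G(c)|^2/8}\,\varphi(y-\operatorname{Re}G(c))^{1/2}.$$

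Still with $y$ fixed, put $R=\kappa/\mathbb E[\kappa\mid b_1]$ and $\tilde R=\tilde\kappa/\mathbb E[\tilde\kappa\mid b_2]$. The Markov property, the conditional Hölder inequality and (6.1) give

$$\mathbb E\big[w^\alpha\tilde w^\alpha(R\tilde R)^{1-\alpha}\big]\le\mathbb E\big[\mathbb E[w\mid b_1]^\alpha\,\mathbb E[\tilde w\mid b_2]^\alpha\big]\le(\mathbb E\tilde w)^\alpha,$$

because $\mathbb Ew=1$. Integrate against $p(y)\,dy$. By Jensen's inequality and (6.9), the right side integrates to at most $1$. On the left, use $p(y)=\varphi(y-G(u))/w$.

From now on evaluate $w,\tilde w,R,\tilde R$ at $y=G(u)+\eta$. We have shown that

$$\mathbb E\,e^\Psi\le1,\qquad\Psi=(\alpha-1)\log w+\alpha\log\tilde w+(1-\alpha)\log(R\tilde R).\tag{6.10}$$

*Step 4: a change of measure.* Given $u$, apply Lemma 6.2 to $F(z)=G(u+\sqrt6\,\theta z)$. By part (i), the law of $(u,u+\sqrt6\,\theta a_1)$ has a density $q$ with respect to the $\mathbb P$-law of $(u,c)$. With $X=G(c)-G(u)$, it satisfies

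$$\log q(u,c)\le\mathsf{ld}_{6\theta^2}(c)-|X|^2.$$

Let $d\mathbb Q=q(u,c)\,d\mathbb P$. Under $\mathbb Q$, the vectors $u$ and $\eta$ are still standard Gaussian, and $\eta$ is independent of $(u,b_1,b_2,c)$. All these vectors have moments of every order under $\mathbb Q$. The logarithms in $\Psi$ have at most polynomial growth, as Jensen's inequality shows for the normalizing factors. So the expectations below are finite.

By (6.10) and Jensen's inequality, $\mathbb E_{\mathbb Q}\Psi\le\mathbb E_{\mathbb Q}\log q$. Now use the upper bound in Lemma 6.2(ii), and then Lemma 6.3(i) with $h=\sqrt3\,\theta$. Since $6\theta^2e^{2\sqrt3k\theta}\le s_+$,

$$\mathbb E_{\mathbb Q}\Psi\le L_{s_+}-\mathbb E_{\mathbb Q}|X|^2.\tag{6.11}$$

The lower bound in Lemma 6.2(ii) gives

$$\mathbb E_{\mathbb Q}\log J(c)\ge\mathbb E\log J(u)=\tfrac12L_{s_-}.\tag{6.12}$$

*Step 5: the terms of $\Psi$.* First, $\mathbb E_{\mathbb Q}\log w=\mathcal I$. Next, $\operatorname{Im}G(c)=\operatorname{Im}X$ and

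$$\log\frac{\varphi(y-\operatorname{Re}G(c))}{\varphi(y-G(u))}=\langle\eta,\operatorname{Re}X\rangle-\tfrac12|\operatorname{Re}X|^2.$$

The inner product has $\mathbb Q$-mean zero. With (6.12), this gives

$$\mathbb E_{\mathbb Q}\log\tilde w\ge\mathcal I+\tfrac12L_{s_-}-\tfrac12\mathbb E_{\mathbb Q}|X|^2.$$

Divide the numerator and denominator of both $R$ and $\tilde R$ by $\varphi(y-G(u))^{1/2}$. Average the new denominators over $\eta$, with $(u,b_1,b_2,c)$ fixed. By (6.6), the averages are the left sides of (6.7) and (6.8), evaluated at $x=G(u)$. So they are at most $1$. By Jensen's inequality, the logarithms of the new denominators have nonpositive means. Therefore

$$\mathbb E_{\mathbb Q}\log R\ge\tfrac12L_{s_-},\qquad\mathbb E_{\mathbb Q}\log\tilde R\ge L_{s_-}-\tfrac14\mathbb E_{\mathbb Q}|X|^2.$$

Since $\frac\alpha2+\frac32(1-\alpha)=1-\frac\varepsilon2$, adding the terms gives

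$$\mathbb E_{\mathbb Q}\Psi\ge\varepsilon\,\mathcal I+\big(1-\tfrac\varepsilon2\big)L_{s_-}-\mathbb E_{\mathbb Q}|X|^2.$$

Compare this with (6.11). The terms in $X$ cancel, and division by $\varepsilon$ finishes the proof. ∎

*Proof of Theorem 3.3 in finite dimensions.* Proposition 6.5 and Markov's inequality give (3.3). Integrating (3.3) in $t$ shows that the negative part of $D$ has mean at most $2$. Since $s_-\le s_0$, Proposition 6.6 and (6.3) give

$$\mathbb E|D|\le4+\mathbb ED\le4+72k^2\log(1120k^2)\,\mathsf{efd}.$$

By (6.3), replacing $\frac12\mathsf{ld}_{s_0}(u)$ by $\frac12\mathsf{ld}(u)$ adds at most $\frac12\log(35k^2)\,\mathsf{efd}$. By Lemma 6.3(ii), replacing $\frac12\mathsf{ld}(u)$ by $\frac12L$ adds at most $52k\,\mathsf{efd}$. Finally,

$$72k^2\log(1120k^2)+\tfrac12\log(35k^2)+52k\le(144+1+15)\,k^2\log(34k).$$

This proves (3.2). ∎

#### 6.4.2 Theorem 3.3 in infinite dimensions

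Let $\nu_0$ be the product of $\pi$ and the law of the noise. Suppose that $G(u)\in\ell^2$ almost surely. By (3.1), this holds when $\tau<\infty$. The Cameron–Martin formula gives $d\nu/d\nu_0=g>0$. Fubini's theorem then gives $0<\pi(g(\cdot\,;y))<\infty$ almost surely, and $d\mu^y/d\pi=w(\cdot\,;y)$.

Assume now that $\tau<\infty$. Define $G^{(n)}_j=\mathbb E[G_j\mid u_1,\dots,u_n]$ for $j\le n$, and $G^{(n)}_j=0$ for $j>n$. These are finite-dimensional polynomial maps of degree at most $k$. We have $\mathbb E|G^{(n)}-G|^2\to0$, and so by (3.1) the Jacobians converge in mean square Hilbert–Schmidt norm. Thus $A^{(n)}\to A$ in mean trace norm.

On positive operators, $\operatorname{Tr}\log(I+sA)$ and $\operatorname{Tr}((I+A)^{-1}A)$ are Lipschitz in trace norm. So $\mathsf{ld}^{(n)}_s(u)$ and $\mathsf{efd}^{(n)}(u)$ converge in $L^1(\pi)$. In particular, Lemma 6.4 remains true for $G$.

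Under $\nu_0$, the likelihoods $g_n$ converge to $g$ in probability. All of them have mean $1$, so they converge in $L^1(\nu_0)$ by Scheffé's lemma. Their normalizing constants then converge in $L^1$ as well. Along a subsequence, $g_n$, $w_n$ and the log-determinants all converge $\nu_0$-almost surely.

Proposition 6.5 and both inequalities in (3.2) bound from above the $\nu_0$-integral of $g_n$ times a nonnegative function. Fatou's lemma passes them to the limit. Then (3.3) follows as before. This proves Theorem 3.3 whenever $\tau<\infty$. ∎

#### 6.4.3 Proof of Theorem 3.2

The implication (2)⇒(1) follows from $\mathsf{efd}\le\tau$. The implications (2)⇒(3)⇒(4), and the formula for the density, were proved in subsection 6.4.2. It remains to show that $\tau=\infty$ implies the last assertion of the theorem, since that assertion excludes (1), (3) and (4).

Let $\tau=\infty$, and put $\tau_d(u)=\sum_{j\le d}|\nabla G_j(u)|^2$. This is an $L^1$ limit of polynomials of degree at most $2k$. By (6.2) with $q=D=2k$, for every $t>0$,

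$$\mathbb P(\tau_d(u)<t)\le2Ck\,\big(t/\mathbb E\tau_d(u)\big)^{1/(2k)}\longrightarrow0\qquad(d\to\infty).$$

So $\tau(u)$, $\mathsf{efd}(u)$ and $\mathsf{ld}_{s_0}(u)$ are almost surely infinite.

Let $w_d$ be the weight for the problem with only the first $d$ observations. That problem has finite $\tau$, so (3.3) applies to it. Its log-determinant increases to $\mathsf{ld}_{s_0}(u)=\infty$. Hence $\nu(w_d>M)\to1$ for every $M$.

On the other hand, $w_d$ has mean $1$ under $\pi\otimes\nu_y$. So $(\pi\otimes\nu_y)(w_d>M)\le1/M$. It follows that $\nu\perp\pi\otimes\nu_y$. Taking $y$-sections of a separating set gives $\mu^y\perp\pi$ for almost all $y$. ∎

#### 6.4.4 Proof of Theorem 3.4

Averaging Lemma 2.1 over the data gives

$$\nu(w>2N)\le\mathbb E\,\mathsf{err}_N(y)\le2\sqrt{M/N}+4\nu(w>M).$$

Suppose that $\log N\ge\frac12L+t$, and choose $\log M=\frac12(L+t)$. By (3.2) and Markov's inequality, the right side is at most $2e^{-t/4}+8\Delta/t$. This is at most $9\Delta/t$, since $\Delta\ge4$. If instead $\log(2N)\le\frac12L-t$, then (3.2) gives $\nu(w\le2N)\le\Delta/t$. This proves the two implications.

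Taking $t=9\Delta/\delta$ and rounding $N$ up gives the upper bound in (3.4). For the lower bounds, note that

$$\nu(w\le2N_\delta)\ge1-\delta\ge\tfrac12.\tag{6.13}$$

Together with (3.2), this gives $\frac12L-\log(2N_\delta)\le2\Delta$. The lower bound in (3.4) follows.

Finally, choose $\beta_k$ so that the bound in Lemma 6.4 is at most $1/8$. Apply (3.3) with $t=\log16$, and use (6.3). With probability at least $5/8$,

$$\log w\ge\tfrac12s_0\beta_kL-\log16.$$

This event meets the one in (6.13). Hence $\log N_\delta\ge\frac12s_0\beta_kL-\log32$, and we may take $c_k=\frac12s_0\beta_k$. ∎

### 6.5 Proofs for Section 4

*Proof of Corollary 4.1.* The proof of (3.4) uses only Lemma 2.1 and the law of the weight. So (3.4) applies to both proposals on the space of pairs $(v_0,v_1)$.

Put $B_0=H\,Df(v_0)\,P\,Df(v_0)^*H^*$, $B_1=HQH^*$ and $S=R+B_0+B_1$. The operators $DG^*DG$ and $DG\,DG^*$ have the same nonzero eigenvalues, so

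$$L_{st}=\mathbb E\log\frac{\det S}{\det R},\qquad L_{op}=\mathbb E\log\frac{\det S}{\det(R+B_1)},$$

$$\mathsf{efd}_{st}=\mathbb E\operatorname{Tr}\big(S^{-1}(B_0+B_1)\big),\qquad\mathsf{efd}_{op}=\mathbb E\operatorname{Tr}(S^{-1}B_0).$$

Thus $\mathsf{efd}_{op}\le\mathsf{efd}_{st}$ and $L_{st}-L_{op}=\log\det(I+R^{-1}HQH^*)$. Subtract the two instances of (3.4), and use $3+10/\delta\le12/\delta$. ∎
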